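# Global Optimization for the Biaffine Matrix Inequality Problem on a Box: Fewer LMIs than Gridding the Smaller Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goh, Safonov and Papavassilopoulos proved that branch and bound finds, in finitely many steps, an $\epsilon$-global minimum over a box of the largest eigenvalue of a biaffine symmetric matrix function of $n_x+n_y$ variables. Partitioning only the smaller block of variables takes $O(\epsilon^{-\min\{n_x,n_y\}})$ Linear Matrix Inequality (LMI) problems. It is shown here that this exponent is never optimal. When the bilinear term has norm at most one, a deterministic algorithm needs only
$$O\Big(\epsilon^{-\left(n_x+n_y-\sqrt{n_x^2+n_y^2}\right)}\Big)$$
LMI problems. The constant depends only on $n_x$ and $n_y$, and no regularity is assumed. For two blocks of size $k$, the exponent falls from $k$ to less than $0.586k$. Lower bounds are also proved for methods that access matrices of unrestricted size only through LMI problems. Among such methods the algorithm is optimal up to logarithms when $n_x=n_y\le2$. Its exponent is asymptotically optimal when one block is fixed and the other grows.

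**Key words:** Bilinear matrix inequalities, linear matrix inequalities, global optimization, worst-case complexity

## 1. Introduction

The subject of this paper is the number of convex problems needed to solve a Biaffine Matrix Inequality (BMI) problem globally. Let $n_x,n_y\ge1$, let the $F_{i,j}$ be real symmetric $m\times m$ matrices, and put
$$F(x,y):=F_{0,0}+\sum_{i=1}^{n_x}x_iF_{i,0}+\sum_{j=1}^{n_y}y_jF_{0,j}+G(x,y),\qquad G(x,y):=\sum_{i=1}^{n_x}\sum_{j=1}^{n_y}x_iy_jF_{i,j}.$$
With $\bar\lambda$ denoting the greatest eigenvalue, the *BMI eigenvalue problem* on a box $X\times Y$ is
$$\Lambda^*:=\min_{(x,y)\in X\times Y}\Lambda(x,y),\qquad \Lambda(x,y):=\bar\lambda\{F(x,y)\}.\tag{1}$$
A point of $X\times Y$ with $\Lambda\le\Lambda^*+\epsilon$ is an *$\epsilon$-global minimum*.

Points are written $z=(x,y)$, and
$$n:=n_x+n_y,\qquad k:=\min\{n_x,n_y\},\qquad r:=\max\{n_x,n_y\}.$$
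The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. The longest side of a box $P$ has length $\operatorname{size}\{P\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend at most on $n_x$ and $n_y$.

The main theorem of Goh, Safonov and Papavassilopoulos [8, Theorem 4] states that their branch and bound algorithm terminates for each $\epsilon>0$. It gives no rate. Since (1) is an LMI problem when either block is fixed, it is enough to partition the smaller block, an idea used in, e.g., [3, 14]. This takes $O(\epsilon^{-k})$ LMI problems, which appears to be the best bound available for (1) that is uniform in $m$.

Three observations lead to a better bound.

- If the near-optimal set contains a long segment, it meets a hyperplane of a coarse grid. One variable can then be eliminated cheaply.
- If all its segments are short in $y$, a coarse guess of $x$ suffices. A good $y$ is then found with logarithmically many LMI problems.
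- Both observations also hold with $x$ and $y$ exchanged, and eliminating a variable cannot lengthen the segments. The two blocks can therefore be reduced in a balanced order.

The contribution of this paper is an algorithm built on these observations. It solves $O(\epsilon^{-\theta})$ LMI problems, up to logarithms, where $\theta$ is an explicit rational number with
$$\theta<n_x+n_y-\sqrt{n_x^2+n_y^2}<k.\tag{2}$$
Here $\epsilon$ is measured relative to a bound on $G$. The precise statements are Theorem 6 and Corollary 7. Theorem 10 gives lower bounds for LMI-based methods.

## 2. Robust Control Motivation

Many controller synthesis problems are BMI problems; see [8] and its references. For instance, a static gain $\Gamma(y)$ stabilizes the plants $(A_i,B_i,C_i)$ with a common Lyapunov matrix $\Pi(x)$ if
$$-\Pi(x)<0,\qquad \Pi(x)\big(A_i+B_i\Gamma(y)C_i\big)+\big(A_i+B_i\Gamma(y)C_i\big)^T\Pi(x)<0\quad\text{for all }i.$$
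For affine $\Pi$ and $\Gamma$ this is one block diagonal BMI. Adding plants increases $m$ but leaves $n_x$ and $n_y$ unchanged, and the norm of the bilinear term is that of the worst block. This is one reason to seek a count of LMI problems that does not depend on $m$. A running time polynomial in all parameters is not to be expected, because BMI feasibility is NP-hard [13].

## 3. Preliminaries

After an affine change of each coordinate, $X=[0,1]^{n_x}$ and $Y=[0,1]^{n_y}$. Let $L>0$ be a known number such that
$$\|G(x,y)\|\le L\|x\|_\infty\|y\|_\infty\quad\text{for all }x\in\mathbf R^{n_x},\ y\in\mathbf R^{n_y}.\tag{3}$$
Any $L\ge\sum_{i,j\ge1}\|F_{i,j}\|$ will do. No bound on the affine part of $F$ is needed. Except in Corollary 7, the upper bounds are stated with $F$ scaled so that $L=1$. Fix an integer $\ell\ge1$ and put $\eta:=2^{-\ell}$.

**LEMMA 1.** *For $z=(x,y)$, $z'=(x',y')$ and $0\le\tau\le1$,*
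$$\Lambda\big((1-\tau)z+\tau z'\big)\le(1-\tau)\Lambda(z)+\tau\Lambda(z')+\tau\|x'-x\|_\infty\|y'-y\|_\infty .$$

*Proof.* Expansion gives
$$F\big((1-\tau)z+\tau z'\big)=(1-\tau)F(z)+\tau F(z')-\tau(1-\tau)G(x'-x,y'-y).$$
Now use the subadditivity of $\bar\lambda$ and (3). ∎

Let $P\times Q\subset X\times Y$ be a box, possibly degenerate, with center $(a,b)$. The function $F(x,y)-G(x-a,y-b)$ is affine. Hence
$$\min_{(x,y)\in P\times Q}\bar\lambda\{F(x,y)-G(x-a,y-b)\}\tag{4}$$
is an LMI problem with at most $n$ variables and matrix size $m$. Let $\operatorname{LMI}(P,Q)$ denote any point of $P\times Q$ whose objective value in (4) is within $\eta/4$ of the minimum. These are the only subproblems that the algorithm solves.

**LEMMA 2.** *The point $\hat z=\operatorname{LMI}(P,Q)$ satisfies*
$$\Lambda(\hat z)\le\min_{P\times Q}\Lambda+\tfrac12\operatorname{size}\{P\}\operatorname{size}\{Q\}+\tfrac14\eta .$$

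*Proof.* By (3), the objective of (4) differs from $\Lambda$ by at most $\frac14\operatorname{size}\{P\}\operatorname{size}\{Q\}$ on $P\times Q$. Apply this at $\hat z$ and at a minimizer of $\Lambda$ over $P\times Q$. ∎

Dividing the smaller block into cubes of side at most $\epsilon$ and applying Lemma 2 gives the $O(\epsilon^{-k})$ bound quoted above.

A *slice* is a set $\Sigma=X'\times Y'$ obtained from $X\times Y$ by fixing some coordinates. It has *type* $(p,q)$ and *dimension* $p+q$ if $p$ coordinates of $x$ and $q$ coordinates of $y$ remain free. For a level $t\in\mathbf R$, define
$$\omega_x(\Sigma,t):=\max\big\{\|x'-x\|_\infty:\ z,z'\in\Sigma,\ \Lambda\le t\text{ on the whole segment }[z,z']\big\}.$$
Define $\omega_y(\Sigma,t)$ in the same way with $\|y'-y\|_\infty$. The maxima are attained by compactness, and are taken to be zero if $\Lambda>t$ on $\Sigma$. Both quantities lie in $[0,1]$, are nondecreasing in $t$, and do not increase on passing to a smaller slice.

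For an integer $s\ge0$, call a slice of type $(p,q)$ *$s$-narrow at level $t$* if
$$\omega_x(\Sigma,t)<2^{p(s+1)}\eta\qquad\text{or}\qquad\omega_y(\Sigma,t)<2^{q(s+1)}\eta .\tag{5}$$
Let $\sigma(\Sigma,t)$ be the least such $s$. It is nondecreasing in $t$. Since $\omega_x,\omega_y\le1$, a slice of positive dimension satisfies
$$0\le\sigma(\Sigma,t)\le\ell/\max\{p,q\}.\tag{6}$$
These quantities are used only in the analysis and are never computed.

## 4. Minimization on a Narrow Slice

The following procedure confines $x$ to a small box and repeatedly halves the range of $y$. It exploits sharp growth of a convex composite function through linearization, a principle familiar from the local theory of Burke and Ferris [4]. Here the initial range of $y$ is the whole of $Y'$.

**ALGORITHM 1. Contraction in $y$.**

Given a slice $\Sigma=X'\times Y'$ and a box $P\subset X'$, set $Q_0:=Y'$. For $i=0,\dots,\ell$:

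- R1. $z^{(i)}=(x^{(i)},y^{(i)}):=\operatorname{LMI}(P,Q_i)$.
- R2. $Q_{i+1}:=\{y\in Q_i:\|y-y^{(i)}\|_\infty\le2^{-i-2}\}$.

Return the $z^{(i)}$ with the least value of $\Lambda$.

**LEMMA 3.** *Let $0<\gamma\le1$ and $\operatorname{size}\{P\}\le\gamma$. Suppose that some $z^*=(x^*,y^*)\in P\times Y'$ has $\Lambda(z^*)\le t$, and that*
$$\omega_y(\Sigma,t+\eta)<w:=\frac{\eta}{4\gamma}.$$
*Then Algorithm 1 returns a point with $\Lambda\le t+\eta$.*

*Proof.* Suppose that $\Lambda(z^{(i)})>t+\eta$ for every $i$. Put $\delta_i:=2^{-i}$, so that $\operatorname{size}\{Q_i\}\le\delta_i$. It will be shown by induction that $y^*\in Q_i$. This is clear for $i=0$.

If $y^*\in Q_i$, Lemma 2 gives $t+\eta<\Lambda(z^{(i)})\le t+\gamma\delta_i/2+\eta/4$. Therefore
$$\eta<\tfrac23\gamma\delta_i,\qquad w<\tfrac16\delta_i,\qquad\Lambda(z^{(i)})\le t+\tfrac23\gamma\delta_i.\tag{7}$$
Assume that $\Delta:=\|y^{(i)}-y^*\|_\infty>\delta_i/4$. Then $w/\Delta<1$. For $0\le\tau\le w/\Delta$, Lemma 1 and (7) yield
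$$\Lambda\big((1-\tau)z^*+\tau z^{(i)}\big)\le t+\tau\big(\tfrac23\gamma\delta_i+\gamma\Delta\big)\le t+\tfrac{11}3\tau\gamma\Delta\le t+\tfrac{11}{12}\eta .$$
These points form a segment in $\Sigma$ whose endpoints have $y$-distance $w$. This contradicts the hypothesis on $\omega_y$. Hence $\Delta\le\delta_i/4$, that is, $y^*\in Q_{i+1}$.

It follows that (7) holds for $i=\ell$. Its first inequality then reads $\eta<\frac23\gamma\eta$, which is impossible. ∎

**ALGORITHM 2. Search$(\Sigma,s)$.**

Let $\Sigma=X'\times Y'$ have type $(p,q)$.

- R1. Divide $X'$ into $p$-dimensional cubes of side $2^{-q(s+1)-2}$. Run Algorithm 1 for each cube.
- R2. Divide $Y'$ into $q$-dimensional cubes of side $2^{-p(s+1)-2}$. Run Algorithm 1 for each cube, with $x$ and $y$ exchanged.

Return the best point found.

A zero-dimensional factor counts as one cube. The number of LMI problems solved is
$$(\ell+1)(4^p+4^q)\,2^{pq(s+1)}=O(\ell\,2^{pqs}).\tag{8}$$

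**PROPOSITION 4.** *If $\Sigma$ contains a point with $\Lambda\le t$ and is $s$-narrow at level $t+\eta$, then Search$(\Sigma,s)$ returns a point with $\Lambda\le t+\eta$.*

*Proof.* By symmetry, assume that $\omega_y(\Sigma,t+\eta)<2^{q(s+1)}\eta$. Apply Lemma 3, with $\gamma=2^{-q(s+1)-2}$, to a cube of Step R1 that contains the $x$-part of the given point. ∎

## 5. BMI Global Optimization by Slicing

### 5.1. BRANCHING ON HYPERPLANES

An *$s$-child* of a slice of type $(p,q)$ is obtained in one of two ways:

- one free coordinate of $x$ is fixed at an integer multiple of $2^{ps}\eta$ in $[0,1]$; or
- one free coordinate of $y$ is fixed at an integer multiple of $2^{qs}\eta$ in $[0,1]$.

The grids are nested, so an $s'$-child is also an $s$-child whenever $s\le s'$. Put $\mathcal S(s,n):=\{X\times Y\}$, and let $\mathcal S(s,d-1)$ consist of all $s$-children of members of $\mathcal S(s,d)$.

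**LEMMA 5.** *Let $t\le t'$ and $\sigma(\Sigma,t)=\sigma(\Sigma,t')=s\ge1$. Then some $s$-child of $\Sigma$ contains a point with $\Lambda\le t$ and is $s$-narrow at level $t'$.*

*Proof.* Let $\Sigma$ have type $(p,q)$. By symmetry, assume that $\omega_x(\Sigma,t')<2^{p(s+1)}\eta$. Since $\Sigma$ is not $(s-1)$-narrow at level $t$, one has $\omega_y(\Sigma,t)\ge2^{qs}\eta$. So there is a segment in $\Sigma$, on which $\Lambda\le t$, along which a free coordinate of $y$ sweeps a closed interval of length at least $2^{qs}\eta$.

This interval contains a multiple of $2^{qs}\eta$. Fixing the coordinate there gives an $s$-child $\Sigma'$ that meets the segment. It still has $p$ free coordinates of $x$, and $\omega_x(\Sigma',t')\le\omega_x(\Sigma,t')$. Hence it is $s$-narrow at level $t'$. ∎

### 5.2. THE ALGORITHM AND ITS COMPLEXITY

Write $T(j):=j(j+1)/2$, and note that
$$T(p)+T(q)+pq=T(p+q).\tag{9}$$
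Let $K:=T(n_x)+T(n_y)$, and let $c$ be the least positive integer with $T(c)\ge K$. Since $T(r)<K<T(n)$, one has $r<c\le n$. Define
$$h:=n-c,\qquad\theta=\theta(n_x,n_y):=h+\frac{T(c)-K}{c}.\tag{10}$$

**ALGORITHM 3. Slicing Algorithm for BMI.**

Fix $\ell\ge1$.

- R1. Run Search$(\Sigma,0)$ for all $\Sigma\in\mathcal S(0,d)$ with $c\le d\le n$.
- R2. For each integer $s$ with $1\le s\le\ell/c$, run Search$(\Sigma,s)$ for all $\Sigma\in\mathcal S(s,c)$.
- R3. For each integer $s$ with $\ell/c<s\le\ell/r$, run Search$(\Sigma,s)$ for all $\Sigma\in\mathcal S(s,c-1)$.

Return the best point $\hat z$ found.

**THEOREM 6.** *For every $F$ satisfying (3) with $L=1$, Algorithm 3 solves $O(\ell^2\,2^{\theta\ell})$ LMI problems and returns a point with*
$$\Lambda(\hat z)\le\Lambda^*+(\ell+1)^{h+1}2^{-\ell}.\tag{11}$$

*Proof. Accuracy.* Nested slices $\Sigma_j$ and nested intervals of levels $I_j=[t_j,t_j']$ are constructed, beginning with
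$$\Sigma_0:=X\times Y,\qquad I_{-1}:=\big[\Lambda^*,\ \Lambda^*+(\ell+1)^{h+1}\eta\big].$$

Let $0\le j\le h$. Suppose that $\Sigma_j$ has dimension $n-j$ and contains a point with $\Lambda\le t_{j-1}$. Divide $I_{j-1}$ into $\ell+1$ closed intervals of equal length. By (6), the nondecreasing function $\sigma(\Sigma_j,\cdot)$ takes values in $\{0,\dots,\ell\}$. It is therefore constant on one of these intervals. Call that interval $I_j$ and the constant $s_j$. The length of $I_j$ is $(\ell+1)^{h-j}\eta\ge\eta$.

Stop if $s_j=0$ or $j=h$. Otherwise Lemma 5 supplies an $s_j$-child $\Sigma_{j+1}$ that contains a point with $\Lambda\le t_j$ and is $s_j$-narrow at level $t_j'$. The construction continues, and $s_{j+1}\le s_j$ because $I_{j+1}\subset I_j$.

Let $j$ be the final index and put $s:=s_j$. Then $s\le s_{j-1}\le\dots\le s_0\le\ell/r$ by (6). Since the grids are nested, $\Sigma_j\in\mathcal S(s,n-j)$. Moreover, $\Sigma_j$ contains a point with $\Lambda\le t_j$ and is $s$-narrow at level $t_j+\eta\le t_j'$. There are three cases.

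- If $s=0$, Step R1 runs Search$(\Sigma_j,0)$.
- If $1\le s\le\ell/c$, then $j=h$, and Step R2 runs Search$(\Sigma_j,s)$.
- If $s>\ell/c$, then again $j=h$. Lemma 5 gives $\Sigma'\in\mathcal S(s,c-1)$ that contains a point with $\Lambda\le t_j$ and is $s$-narrow at level $t_j+\eta$. Step R3 runs Search$(\Sigma',s)$.

In each case Proposition 4 gives $\Lambda(\hat z)\le t_j+\eta\le t_{-1}'$, which is (11).

*Cost.* Every $s$ that is used satisfies $s\le\ell/r$, so all the grid spacings defining $s$-children are at most one. A coordinate in a block with $i$ free coordinates can thus be fixed at no more than $2^{\ell-is+1}$ values.

On the way from type $(n_x,n_y)$ to type $(p,q)$, the numbers $i$ add up to $K-T(p)-T(q)$, whatever the order of elimination. There are at most $n!$ orders. Hence, for $d=p+q$, the number of slices of type $(p,q)$ in $\mathcal S(s,d)$ is
$$O\big(2^{(n-d)\ell-s(K-T(p)-T(q))}\big).$$
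By (8) and (9), searching all of $\mathcal S(s,d)$ takes $O(\ell\,2^{e(s,d)})$ LMI problems, where
$$e(s,d):=(n-d)\ell+s\,(T(d)-K).$$

In Step R1, $e(0,d)\le h\ell\le\theta\ell$. In Step R2, $T(c)-K\ge0$ and $s\le\ell/c$, so $e(s,c)\le\theta\ell$. In Step R3, $T(c-1)-K=T(c)-c-K<0$ and $s>\ell/c$, so
$$e(s,c-1)\le(h+1)\ell+\frac{\ell}{c}\,\big(T(c)-c-K\big)=\theta\ell .$$
There are $O(\ell)$ pairs $(s,d)$ in all, and the count follows. ∎

**COROLLARY 7.** *Let $F$ satisfy (3), and let $0<\epsilon\le L/2$. An $\epsilon$-global minimum of (1) can be found deterministically with*
$$O\big((L/\epsilon)^{\theta}\,(\log(L/\epsilon))^{2+\theta(h+1)}\big)$$
*problems of the form (4) and as many evaluations of $\Lambda$. The inequalities (2) hold, so this number is also*
$$O\Big((L/\epsilon)^{\,n_x+n_y-\sqrt{n_x^2+n_y^2}}\Big).$$

*Proof.* Apply Theorem 6 to $F/L$, with the least $\ell\ge1$ such that $(\ell+1)^{h+1}2^{-\ell}\le\epsilon/L$. Then $\ell\ge2$, and minimality gives $2^\ell<2\ell^{h+1}L/\epsilon$. Thus $\ell=O(\log(L/\epsilon))$, and the first bound follows.

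Put $R:=\sqrt{n_x^2+n_y^2}$. By (10) and the arithmetic-geometric mean inequality,
$$\theta=n+\frac12-\Big(\frac c2+\frac Kc\Big)\le n+\frac12-\sqrt{2K}=n+\frac12-\sqrt{R^2+n}.$$
Now $n-R=2n_xn_y/(n+R)\ge n_xn_y/n\ge1/2$, so $R^2+n>(R+\frac12)^2$. Hence $\theta<n-R$, and this strict inequality absorbs the logarithms. Finally, $n-R<k$ because $R>r$. ∎

Some values for blocks of equal size are as follows.

| $n_x=n_y=k$ | 1 | 2 | 3 | 4 | 10 | any $k$ |
|---|---|---|---|---|---|---|
| Exponent of gridding | 1 | 2 | 3 | 4 | 10 | $k$ |
| $\theta$ | $1/2$ | $1$ | $8/5$ | $13/6$ | $17/3$ | $<(2-\sqrt2)k$ |

If $T(k)\le r+1$, then $c=r+1$ and $\theta=k-T(k)/(r+1)$. In particular, $\theta=r/(r+1)$ when one block is a scalar.

### 5.3. LIMITS TO FURTHER ACCELERATION

As in [8], let $F_L(x,y,W)$ be the affine function obtained from $F$ by replacing each product $x_iy_j$ with a variable $w_{i,j}$. Its domain is $\mathbf R^D$, where $D:=n+n_xn_y$.

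An *LMI oracle* receives a nonempty compact convex set $\mathcal R\subset\mathbf R^D$. It returns

- the minimum of $\bar\lambda\{F_L\}$ over $\mathcal R$, and a minimizer;
- an optimal dual matrix, that is, a positive semidefinite $Z$ of trace one for which $\operatorname{tr}(ZF_L)$ has the same minimum over $\mathcal R$;
- the affine function $\operatorname{tr}(ZF_L)$.

An *LMI method* knows $n_x,n_y,m,L$ and $\epsilon$, and has no other access to $F$ than this oracle. Evaluations of $\Lambda$, minimizations over one block, the relaxation of [8], and convex hull relaxations are all oracle calls. So is (4), by taking $W=xb^T+ay^T-ab^T$. Thus Algorithm 3 is an LMI method.

The lower bound follows the classical scheme of hiding the minimum in one of many places [11]. Its geometric ingredient is the following. For $M\ge2$ and $\mu>0$, an *$(M,\mu)$-ladder* is a family of vectors $u_a,v_a$, $1\le a\le M$, of Euclidean norm at most one, such that
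$$\operatorname{sign}(b-a)\,u_a^T(v_b-v_a)\ge\mu\quad\text{for all }a\ne b.$$
Necessarily $\mu\le2$. Put $\rho:=\lfloor r/k\rfloor$.

**PROPOSITION 8.** *Suppose that $\mathbf R^\rho$ contains an $(M,\mu)$-ladder and that $0<\epsilon\le\mu/(12rM)$. Consider a possibly randomized LMI method. Suppose that, for every $m$, every diagonal $F$ satisfying (3) with $L=1$, and every oracle for $F$, it makes at most $J$ calls and finds an $\epsilon$-global minimum with probability at least $1/2$. Then*
$$J\ge\frac{M^k/2-1}{D+2}.$$

*Proof.* Assume that $n_y=k$. Choose $k$ disjoint groups of $\rho$ coordinates of $2x-(1,\dots,1)^T$, and call them $\xi_1,\dots,\xi_k\in[-1,1]^\rho$. Let $\mathcal N\subset Y$ be a finite $\epsilon$-net for $\|\cdot\|_\infty$. Give each $g\in\mathcal N$ a *label* $a=a(g)\in\{1,\dots,M\}^k$ with $|g_j-(a_j-\frac12)/M|\le1/(2M)$ for all $j$. Put
$$f_g(x,y):=-\frac1{2r}\sum_{j=1}^k(y_j-g_j)\,u_{a_j}^T(\xi_j-v_{a_j}),\qquad F:=\operatorname{diag}(f_g)_{g\in\mathcal N}.$$
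Since $k\sqrt\rho\le r$, condition (3) holds with $L=1$, and $|f_g(x,y)|\le\|y-g\|_\infty\le1$ on $X\times Y$. For $b\in\{1,\dots,M\}^k$, obtain $F^b$ from $F$ by subtracting $2$ from every diagonal entry with label $b$.

Consider a point $z_b$ with $y_j=(b_j-\frac12)/M$ and $\xi_j=v_{b_j}$ for all $j$. At this point the $j$th term of the sum vanishes if $a_j=b_j$. Otherwise $y_j-g_j$ has the sign of $b_j-a_j$ and modulus at least $1/(2M)$, so the term is at least $\mu/(2M)$. Thus
$$f_g(z_b)\le-\frac{\mu}{4rM}\le-3\epsilon\quad\text{whenever }a(g)\ne b.$$
The entries of $F^b$ with label $b$ are at most $-1\le-3\epsilon$. Hence $\bar\lambda\{F^b\}\le-2\epsilon$ at every $\epsilon$-global minimum for $F^b$. On the other hand, each $z\in X\times Y$ has $f_g(z)\ge-\epsilon$ for some $g\in\mathcal N$. So $z$ can be an $\epsilon$-global minimum for $F^b$ only if $b=a(g)$, and therefore for at most one $b$.

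For any query about $F$, the minimax theorem gives a diagonal optimal $Z$. The affine functions on $\mathbf R^D$ form a space of dimension $D+1$. By Carathéodory's theorem, $Z$ may thus be chosen with at most $D+2$ nonzero entries. Fix such an answer to every query. If none of these entries has label $b$, then
$$\operatorname{tr}(ZF_L)=\operatorname{tr}(ZF^b_L)\le\bar\lambda\{F_L^b\}\le\bar\lambda\{F_L\}.$$
The whole answer is then valid for $F^b$ too. Let the oracle for $F^b$ give this answer in that case, and any valid answer otherwise.

Fix the random choices of the method. Its run on $F^b$ coincides with its run on $F$ for all but at most $(D+2)J$ values of $b$. It therefore succeeds for at most $(D+2)J+1$ values of $b$. Averaging over the random choices gives $(D+2)J+1\ge M^k/2$. ∎

The first step of the next proof uses two known ideas: thresholds can be represented by half spaces with inverse logarithmic margin [5], and margins survive dimension reduction [10]. The second step produces arbitrarily long ladders in a fixed dimension.

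**LEMMA 9.** *There is an absolute constant $C_0$ such that, for all integers $\nu,N\ge1$ and $\rho\ge C_0\nu^3$, the space $\mathbf R^\rho$ contains a $\big(2^{\nu N},(120\nu)^{-2N}\big)$-ladder.*

*Proof. Step 1.* Order $\{-1,1\}^\nu$ lexicographically. Take orthonormal vectors $e_w$ indexed by the nonempty sign words of length at most $\nu$, and define the unit vectors
$$v_b:=\nu^{-1/2}\sum_{j=1}^\nu e_{(b_1,\dots,b_j)},\qquad u_a:=-\nu^{-1/2}\sum_{j=1}^\nu a_j\,e_{(a_1,\dots,a_{j-1},-a_j)}.$$
Then $u_a^Tv_a=0$. If $a$ and $b$ first differ in position $j$, then $u_a^Tv_b=b_j/\nu$. This is a $(2^\nu,1/\nu)$-ladder.

The Johnson–Lindenstrauss lemma [10] states that, for $0<\delta<1$ and any $M\ge2$ points of a Euclidean space, some linear map into dimension at most $C\delta^{-2}\log M$ preserves all their squared distances within the factors $1\pm\delta$. Here $C$ is absolute. Apply it to the above vectors and the origin, with $\delta=1/(12\nu)$. By polarization, each inner product changes by at most $3\delta$, so the margin remains at least $1/(2\nu)$. Dividing all vectors by $\sqrt{1+\delta}$ gives a $(2^\nu,1/(3\nu))$-ladder in $\mathbf R^d$, with $d+1\le C_0\nu^3$. Denote it again by $u_\alpha,v_\alpha$, $1\le\alpha\le2^\nu$.

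*Step 2.* Put $\kappa:=1/(120\nu)$, so that this ladder has margin $40\kappa$. For words over $\{1,\dots,2^\nu\}$, define vectors $U,V\in\mathbf R^{d+1}$ recursively. Both vanish on the empty word. For a word $w$ of length $i$, choose a linear isometry $E_w:\mathbf R^d\to\mathbf R^{d+1}$ whose range is orthogonal to $U(w)$, and set
$$U(w\alpha):=U(w)+\kappa^iE_wu_\alpha,\qquad V(w\alpha):=V(w)+\kappa^iE_wv_\alpha .$$
All these vectors have norm at most $2$. If $w'$ extends $w$, then $|U(w')-U(w)|\le2\kappa^i$.

Let $a=(a_0,\dots,a_{N-1})$ and $b=(b_0,\dots,b_{N-1})$ first differ in position $j$. Write $a|i$ for the prefix of length $i$, and put $w:=a|j=b|j$. Then
$$U(a)^T\big(V(b)-V(a)\big)=\kappa^jU(a)^TE_w(v_{b_j}-v_{a_j})+\sum_{i=j+1}^{N-1}\kappa^iU(a)^T\big(E_{b|i}v_{b_i}-E_{a|i}v_{a_i}\big).$$
The vector $U(a)$ is within $2\kappa^{j+1}$ of $U(w)+\kappa^jE_wu_{a_j}$. So the first term is within $4\kappa^{2j+1}$ of $\kappa^{2j}u_{a_j}^T(v_{b_j}-v_{a_j})$. For $i>j$, $w'\in\{a|i,\,b|i\}$ and $|v|\le1$, orthogonality gives
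$$|U(a)^TE_{w'}v|=\big|(U(a)-U(w'))^TE_{w'}v\big|\le4\kappa^j .$$
The sum over $i$ therefore has modulus at most $16\kappa^{2j+1}$. Consequently
$$\operatorname{sign}(b_j-a_j)\,U(a)^T\big(V(b)-V(a)\big)\ge20\kappa^{2j+1}\ge4\kappa^{2N}.$$
The vectors $U(a)/2$, $V(a)/2$, in lexicographic order, form the required ladder. ∎

**THEOREM 10.** *There is an absolute constant $C_1$ such that, for fixed $n_x,n_y$ and $\epsilon\to0$, every LMI method as in Proposition 8 has $J=\Omega(\epsilon^{-\underline\theta})$, where*
$$\underline\theta:=k\cdot\max\Big\{\frac12,\ 1-\frac{C_1\log(2\rho)}{\rho^{1/3}}\Big\},\qquad\rho=\lfloor r/k\rfloor .$$

*Proof.* The scalars $u_a=1$, $v_a=a/M$ form an $(M,1/M)$-ladder. Proposition 8 with $M=\lfloor(12r\epsilon)^{-1/2}\rfloor$ gives the exponent $k/2$.

If $\rho\ge C_0$, put $\nu:=\lfloor(\rho/C_0)^{1/3}\rfloor$ and $\beta:=2\log_2(120\nu)/\nu$. Lemma 9 gives $(M,M^{-\beta})$-ladders for all $M=2^{\nu N}$. Take the largest such $M$ with $12r\epsilon\le M^{-1-\beta}$. Then $M\ge2^{-\nu}(12r\epsilon)^{-1/(1+\beta)}$, and Proposition 8 gives the exponent $k/(1+\beta)\ge k(1-\beta)$. For a suitable $C_1$ one has $\beta\le C_1\rho^{-1/3}\log(2\rho)$. Enlarging $C_1$ makes the first term of the maximum the larger one whenever $\rho<C_0$. ∎

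When $n_x=n_y\le2$, one has $\theta=k/2$, so Algorithm 3 is optimal among LMI methods up to logarithms. For general $n_x=n_y=k$, the optimal exponent lies between $k/2$ and $(2-\sqrt2)k$. For fixed $k$ and $r\to\infty$, both $\theta$ and $\underline\theta$ tend to $k$. Hence any improvement on the exponent $k$ by an LMI method, uniform in $m$, must depend on the larger block as well.

## 6. Discussion

### 6.1. REMARKS ON THE SLICING ALGORITHM

With $U:=\Lambda(\hat z)$, Corollary 7 gives the enclosure $U-\epsilon\le\Lambda^*\le U$. The inequality $F<0$ is feasible on the box if $U<0$, and infeasible there if $U\ge\epsilon$.

Pruning may be added. A slice with a valid lower bound at least equal to the best value found so far can be discarded with all its descendants. Indeed, if a slice used in the proof of Theorem 6 is discarded in this way, the best point found already satisfies (11).

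The result is a worst-case bound. Its constants and logarithmic factors grow quickly with $n$, and no claim is made about practical speed. The exact exponent for LMI methods is not determined here except when $n_x=n_y\le2$. In Theorem 10, the size $m$ of the hard instances grows as $\epsilon$ decreases.

### 6.2. RELATION TO OTHER GLOBAL METHODS

Branch and bound for biconvex programs goes back to Al-Khayyal and Falk [1]; a semidefinite version is given in [9]. For the BMI eigenvalue problem, the bounds of [8] were strengthened by Fujioka and Hoshijima [6] and by Fukuda and Kojima [7]. Counting cells for a second-order relaxation in all the variables gives the exponent $n/2\ge k$.

The closest earlier approaches are the Benders method of Beran, Vandenberghe and Boyd [3] and the branch and bound method of Tuan and Apkarian [14], which work in the space of the complicating variables. Algorithm 3 differs from them in branching on hyperplanes of both blocks. It also uses the absence of long near-optimal segments to speed up the remaining search. Section 7 shows that the exponent $k$ of branching on one block with convex hull bounds is not an artifact of the analysis.

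Bounds polynomial in $1/\epsilon$ are known for related problems with few nonconvex directions. Examples are scaled $H^\infty$ control [16] and indefinite quadratic programming, where Vavasis [15] obtains half the number of negative eigenvalues as the exponent. By Theorem 10, the analogous exponent $k/2$ is unattainable uniformly in $m$ by LMI methods once $r/k$ is large.

Finally, for rational data, real algebraic algorithms [2, 12] applied to the coefficients of the characteristic polynomial of $F$ solve (1) with a polynomial dependence on $\log(1/\epsilon)$. Their cost bounds contain a power of $m$ whose exponent grows linearly with $n$, and they are not LMI methods. Those bounds are better for fixed $m$ and very small $\epsilon$. In Corollary 7, $m$ enters only through the cost of a single LMI problem.

## 7. A BMI Example

Let $n_x=n_y=k$ and
$$F(x,y):=-\begin{bmatrix}x^Ty&\frac12(x+y)^T\\ \frac12(x+y)&I\end{bmatrix}.$$
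Here $m=k+1$, and (3) holds with $L=k$. The Schur complement of $I$ in $-F$ is $-\frac14|x-y|^2$. Hence $\Lambda\ge0$, with equality when $x=y$, and $\Lambda^*=0$.

Consider a branch and bound method that partitions $Y$ into boxes $Q$ and leaves $X$ intact. Suppose that its lower bound on $X\times Q$ does not exceed
$$\Phi(Q):=\min\big\{\bar\lambda\{F_L(\zeta)\}:\ \zeta\in\operatorname{conv}\{(x,y,xy^T):x\in X,\ y\in Q\}\big\}.$$
This is the strongest bound obtainable by convexifying the equation $W=xy^T$ on $X\times Q$.

Let $Q\cap[\frac14,\frac34]^k$ have center $g$ and a longest side of length $\delta>0$, parallel to the coordinate vector $e$. The two points $(g,g)\pm(e/4,\delta e/2)$ lie in $X\times Q$. The average $\zeta$ of their lifts $(x,y,xy^T)$ has $x=y=g$ and $\operatorname{tr}W=|g|^2+\delta/8$. At $(\tau,w)\in\mathbf R\times\mathbf R^k$, the quadratic form of $-F_L(\zeta)$ equals
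$$\frac\delta8\tau^2+|w+\tau g|^2\ \ge\ \frac{\delta}{8(2k+1)}\big(\tau^2+|w|^2\big),$$
where $|w|^2\le2|w+\tau g|^2+2k\tau^2$ was used. Thus $\Phi(Q)\le-\delta/(8(2k+1))$.

At termination, every box of the partition must have a lower bound of at least $-\epsilon$. This forces $\delta\le8(2k+1)\epsilon$. Comparing volumes in $[\frac14,\frac34]^k$ shows that at least
$$\big(16(2k+1)\epsilon\big)^{-k}$$
boxes are needed, whatever the branching rule. For $k=2$ this is a fixed $3\times3$ BMI on which such methods need $\Omega(\epsilon^{-2})$ boxes. Algorithm 3 solves it, and every other BMI with $n_x=n_y=2$ and $L\le2$, with $O(\epsilon^{-1}\log^4(1/\epsilon))$ LMI problems.

## 8. Summary and Conclusion

The finite termination theorem of [8] has been strengthened, by means of a different algorithm, to an explicit bound that holds for every BMI on a box. The number of LMI problems depends only on $n_x$, $n_y$ and $L/\epsilon$. Its exponent is below $n_x+n_y-\sqrt{n_x^2+n_y^2}$, and hence below that of gridding the smaller block, in all dimensions.

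For LMI methods and unrestricted matrix size, the exponent is exact when $n_x=n_y\le2$, and asymptotically exact when one block is fixed and the other grows. The optimal exponent in the remaining cases is left open.

## References

1. F.A. Al-Khayyal and J.E. Falk. Jointly constrained biconvex programming. *Mathematics of Operations Research*, 8:273–286, 1983.
2. S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.
3. E. Beran, L. Vandenberghe, and S. Boyd. A global BMI algorithm based on the generalized Benders decomposition. In *Proc. European Control Conference*, paper 934, Brussels, 1997.
4. J.V. Burke and M.C. Ferris. A Gauss–Newton method for convex composite optimization. *Mathematical Programming*, 71:179–194, 1995.
5. J. Forster, N. Schmitt, H.U. Simon, and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 51:263–281, 2003.
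6. H. Fujioka and K. Hoshijima. Bounds for the BMI eigenvalue problem. *Transactions of the Society of Instrument and Control Engineers*, 33:616–621, 1997.
7. M. Fukuda and M. Kojima. Branch-and-cut algorithms for the bilinear matrix inequality eigenvalue problem. *Computational Optimization and Applications*, 19:79–105, 2001.
8. K.C. Goh, M.G. Safonov, and G.P. Papavassilopoulos. Global optimization for the biaffine matrix inequality problem. *Journal of Global Optimization*, 7:365–380, 1995.
9. S. Huber, R. König, and M. Tomamichel. Jointly constrained semidefinite bilinear programming with an application to Dobrushin curves. arXiv:1808.03182, 2018.
10. W.B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206, 1984.
11. A.S. Nemirovskii and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
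12. J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation*, 13:255–299, 1992.
13. O. Toker and H. Özbay. On the NP-hardness of solving bilinear matrix inequalities and simultaneous stabilization with static output feedback. In *Proc. American Control Conference*, Seattle, 1995.
14. H.D. Tuan and P. Apkarian. Low nonconvexity-rank bilinear matrix inequalities: algorithms and applications in robust controller and structure designs. *IEEE Trans. on Automatic Control*, 45:2111–2117, 2000.
15. S.A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57:279–311, 1992.
16. Y. Yamada and S. Hara. Global optimization for $H_\infty$ control with constant diagonal scaling. *IEEE Trans. on Automatic Control*, 43:191–203, 1998.
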